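# TWO STAGES NEARLY SUFFICE TO LOCATE THE MAXIMUM OF A MIXING GAUSSIAN SEQUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X_j$ be a standardized stationary Gaussian sequence whose covariance $r_j$ tends to zero. We prove a lower bound for sequential searches for the maximum of $X_1,\dots,X_n$. Up to an arbitrarily small loss in success probability, none of them beats the best two-stage search by more than a factor $n^{o(1)}$. If $r_j\log j\to0$, this determines the number of observations needed, to the same accuracy, in terms of covering numbers. Examples, valid along subsequences, show that $n^{o(1)}$ cannot be replaced by any prescribed subpolynomial function. If $r_j=O(j^{-\alpha})$, $0<\alpha<1$, the largest possible factor is $(\log n)^{1/\alpha+O(1)}$.

## 1. Introduction

Let $X_j$, $j\in\mathbb Z$, be a centered stationary Gaussian sequence with
$$r_j=EX_0X_j,\qquad r_0=1,\qquad r_j\to0 .$$
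Write $[n]=\{1,\dots,n\}$. Let $X^*$ be the maximum of $X$ on $[n]$, and $j^*$ its almost surely unique location.

A *$k$-stage search of length $v$* is a chain $S_1\subset\dots\subset S_k\subset[n]$ with $\#S_k\le v$, in which $S_1$ is fixed and $S_{i+1}$ is a function of the observations made on $S_i$. It succeeds if $j^*\in S_k$. For $0<p<1$, let

(1.1) $\quad v_k(n,p)=$ the least length of a $k$-stage search with success probability at least $p$.

Then $v(n,p)=\min_kv_k(n,p)$ is the cost of fully sequential search.

For $F\subset[n]$, put
$$Y_j(F)=E(X_j\mid X_s,\ s\in F),\qquad V_j(F)=\operatorname{Var}Y_j(F).$$
Say that $F$ *covers $j$ at level $t$* if $V_j(F)\ge t$. Let $N_n(t,p)$ be the least size of a set that covers at least $pn$ sites of $[n]$ at level $t$, and let
$$\mathcal N_n(p)=\inf_{0\le t\le1}\big(N_n(t,p)+n^{1-t}\big).\tag{1.2}$$
This quantity involves only the covariance matrix. Our theorems have the following consequence.

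(1.3) **Corollary.** *Assume that $r_j\log j\to0$, and let $0<p-\epsilon<p+\epsilon<1$. Then*
$$n^{-o(1)}\mathcal N_n(p-\epsilon)\le v(n,p)\le v_2(n,p)\le n^{o(1)}\mathcal N_n(p+\epsilon).$$

Thus it is nearly optimal to observe a fixed set, and then the sites which this set makes most promising. The second stage is essential, since $v_1(n,p)\sim pn$ under the same hypothesis. Every exponent $0<\gamma<1$ occurs in $v(n,p)=n^{\gamma+o(1)}$; see (4.3).

The problem is due to Hajek [H]. For $r_j=a^j$, $0<a<1$, he showed that about $pn\log(1/a)/\log\log n$ observations are necessary and sufficient. Lacey [L] gave a two-stage search, based on ordinary covering numbers, for covariances that decay faster than every power of $\log j$. If $j^\alpha r_j\to a>0$, it uses $n(\log n)^{-1/(2\alpha)+o(1)}$ observations. His lower bound is stated only for decay like $j^{-\alpha}$ with $\alpha>1$. This leaves open how much a search with many stages can gain in general.

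Theorem (3.1) gives the following bounds on the gain $v_2(n,p-\epsilon)/v(n,p)$. No monotonicity or spectral condition is needed.

- It is at most $n^{o(1)}$ whenever $r_j\to0$.
- It is at most $(\log n)^{1/\alpha+4+o(1)}$ if $r_j=O(j^{-\alpha})$, $0<\alpha<1$.
- It is at most $C(\log n)^4$ if $r_j(\log j)^2\to0$ and $v(n,p)\le n^{1-\delta}$.

Theorem (4.1) shows, along subsequences, that the first bound is best possible, and that the second is best possible apart from the additive constant in the exponent. We do not determine that constant. In both examples a third stage already produces the gain.

For the power laws of [L] the whole saving is logarithmic, and these bounds are too coarse. Theorem (4.2) treats that case. If $j^\alpha r_j\to a>0$, $\alpha>\frac12$, and the spectral density is bounded below, then $v_k$ has the exact order $n(\log_{(k)}n/\log n)^{1/(2\alpha)}$. Here $k\ge2$ is fixed and $\log_{(k)}$ is the $k$-fold iterated logarithm.

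For linear problems under a Gaussian measure, it is classical that adaptation gains little [TWW]. Optimization is nonlinear, and much less is known [VB]. The lower bounds of [GAOS] and [WSK] concern the worst covariance in a class, and the batch bounds of [LS] concern the worst function in a Hilbert ball, observed with noise. Theorem (3.1) holds for each covariance separately.

Several of our tools are familiar. Tilting the measure at a random site is standard for Gaussian extremes [ABL], and so is changing measure along a sequential experiment [LR]. Regularized covariance operators are used as in kernel regression [CD]. The iterated logarithms in (4.2) parallel those found for coin tossing in [AAAK]. The main new step is Lemma (3.6). It says that if no further $v$ observations help to predict a typical site, then none help to predict the sites favored by the data, even when they are chosen after seeing the data.

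Section 2 proves the sufficient half of (1.3), Section 3 the necessary half, and Section 4 contains the examples. Constants $C$ may depend on the covariance and on fixed parameters, but not on $n$. Inequalities are asserted for large $n$.

## 2. Sufficiency

Define $N_n^*(t,p)$ as the least size of a fixed set $F\subset[n]$ with $P(V_{j^*}(F)\ge t)\ge p$. Define $\mathcal N^*_n(p)$ from it as in (1.2).

(2.1) **Theorem.** *If $r_j\to0$ and $0<\epsilon<p<1$, then $v_2(n,p-\epsilon)\le n^{o(1)}\mathcal N_n^*(p)$.*

We first collect some facts used throughout. Let $\psi$ be the standard normal tail. Since $r_j\to0$, we have $\sup_{j\ge1}|r_j|<1$. The normal comparison lemma ([LLR], Theorem 4.2.1) then states that for $u_1,\dots,u_n\ge u>0$,
$$\Big|P(X_j\le u_j,\ j\in[n])-\prod_j(1-\psi(u_j))\Big|\le Cn\sum_{j=1}^n|r_j|\,e^{-u^2/(1+|r_j|)}.\tag{2.2}$$
The right side tends to zero if $r_j\log j\to0$ and $n\psi(u)$ is bounded ([LLR], Lemma 4.3.2). In that case, for each fixed $\kappa>0$,
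$$n\psi(u)=\kappa\quad\Longrightarrow\quad P(X^*\le u)\to e^{-\kappa}.\tag{2.3}$$

We use two kinds of level $u=u_n$. Both satisfy $u^2\le2\log n$ and $u^2\sim2\log n$. Put $K=ne^{-u^2/2}\ge1$.

**Level I.** Whenever $r_j\to0$, we have $X^*/\sqrt{2\log n}\to1$ in probability. The lower bound follows from Slepian's inequality, applied to $X_m,X_{2m},\dots$ with $m$ large. So we may choose $u$ with $P(X^*\le u)\to0$. Here $K=n^{o(1)}$.

**Level II.** When (2.3) holds, we may take $n\psi(u)=\kappa$. Here $K\le Cu$.

Define probability measures $Q_j$ by $dQ_j=e^{uX_j-u^2/2}dP$. This density is at least $e^{u^2/2}$ on $\{X_j>u\}$. Hence, for any events $A_1,\dots,A_n$,
$$P(A_{j^*}\text{ occurs})\le P(X^*\le u)+\sum_jP(X_j>u,\,A_j)\le P(X^*\le u)+\frac Kn\sum_jQ_j(X_j>u,\,A_j).\tag{2.4}$$

Let $S$ be the set observed up to some stage of a search, and let $\mathcal F$ be generated by those observations. The event $\{S=F\}$ is determined by the values of $X$ on $F$. So the law of $X$ given $\mathcal F$ is computed as if $S$ had been fixed. In particular, for real $\lambda$,
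$$E\big(e^{\lambda X_j-\lambda^2/2}\mid\mathcal F\big)=\exp\big(\lambda Y_j(S)-\lambda^2V_j(S)/2\big).\tag{2.5}$$
Thus the density of $Q_j$ on $\mathcal F$ is
$$L_j(S)=\exp\big(uY_j(S)-u^2V_j(S)/2\big).$$

**Proof of (2.1).** Use Level I and fix $\delta>0$. For fixed $F$, the variable $\log L_j(F)$ is normal under $Q_j$, with mean $u^2V_j(F)/2$ and variance at most $2\log n$. So it differs from $V_j(F)\log n$ by more than $\delta\log n$ with $Q_j$-probability at most $2n^{-\delta^2/16}$. By (2.4), uniformly in $F$,
$$P\big(|\log L_{j^*}(F)-V_{j^*}(F)\log n|>\delta\log n\big)\to0.\tag{2.6}$$

Given $t$, observe a set $F$ attaining $N_n^*(t,p)$. Then observe all $j$ with $L_j(F)\ge n^{t-\delta}$, unless there are more than $n^{1-t+2\delta}$ of them. Since $EL_j(F)=1$, this exception has probability at most $n^{-\delta}$. By (2.6), the search succeeds with probability at least $p-o(1)$, uniformly in $t$. As $\delta$ is arbitrary, the theorem follows. ∎

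The next lemma allows us to remove the stars.

(2.7) **Lemma.** *If $r_j\log j\to0$, then $\max_{A\subset[n]}|P(j^*\in A)-\#A/n|\to0$.*

**Proof.** By passing to subsequences, it suffices to treat sets with $\#A/n\to\lambda$. Suppose that $0<\lambda<1$. By (2.2), the maxima over $A$ and over $[n]\setminus A$, with the usual normalization, converge jointly to independent variables. Their distribution functions are $\exp(-\lambda e^{-x})$ and $\exp(-(1-\lambda)e^{-x})$, so the first is the larger with probability $\lambda$. The cases $\lambda=0,1$ follow by monotonicity in $A$. ∎

## 3. Necessity

(3.1) **Theorem.** *Let $0<\epsilon<p<1$.*

*(a) If $r_j\to0$, then*
$$v(n,p)\ge n^{-o(1)}\,v_2(n,p-\epsilon)\qquad\text{and}\qquad v(n,p)\ge n^{-o(1)}\,\mathcal N_n^*(p-\epsilon).$$

*(b) If $r_j=O(j^{-\alpha})$, $0<\alpha<1$, then*
$$v(n,p)\ge\frac{v_2(n,p-\epsilon)}{C(\log n)^4(\log n\,\log\log n)^{1/\alpha}}.$$

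*(c) If $r_j(\log j)^2\to0$ and $\delta>0$, then for all large $n$ with $v(n,p)\le n^{1-\delta}$,*
$$v(n,p)\ge\frac{v_2(n,p-\epsilon)}{C(\log n)^4}.$$

Corollary (1.3) follows from (2.1), (2.7) and part (a).

**Proof.** It is enough to prove the theorem with $6\epsilon$ in place of $\epsilon$. Fix a sequential search of length $v=v(n,p)$ with success probability at least $p$.

In case (a), use Level I and let $\theta>0$ be a small constant. In cases (b) and (c), use Level II with $e^{-\kappa}<\epsilon$, and let $\theta=u^{-2}$. In every case $P(X^*\le u)\le\epsilon$.

Let $\Gamma=C_0$ in cases (a) and (c), and $\Gamma=C_0(\log n\log\log n)^{1/\alpha}$ in case (b). The constant $C_0\ge1$ will be fixed in (3.4). Put
$$b=\Big(\frac{\epsilon}{Ku}\Big)^4,\qquad\eta=be^{-u^2\theta},\qquad\Lambda=\frac{bn}{\Gamma v}.$$
We shall find a fixed set $F\subset[n]$ such that
$$\#F\le v/\eta,\qquad P\big(L_{j^*}(F)>\Lambda\big)\ge p-5\epsilon.\tag{3.2}$$

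This implies the theorem. Indeed, observe $F$, and then all $j$ with $L_j(F)>\Lambda$, unless there are more than $n/(\epsilon\Lambda)$ of them. The exception has probability at most $\epsilon$, so
$$v_2(n,p-6\epsilon)\le\frac vb\Big(e^{u^2\theta}+\frac\Gamma\epsilon\Big).$$
In cases (b) and (c) we have $1/b\le C(\log n)^4$, as required. In case (a) the right side is at most $n^{2\theta+o(1)}v$, and $\theta$ is arbitrary. For the second claim of (a), take $t=(\log\Lambda/\log n-\theta)_+$. By (2.6) and (3.2), $N_n^*(t,p-6\epsilon)\le v/\eta\le n^{2\theta+o(1)}v$. Also $n^{1-t}\le n^{\theta+o(1)}v$.

It remains to prove (3.2). If $\Lambda<1$, the empty set will do. So assume that $\Lambda\ge1$.

Start with $F=\emptyset$. As long as some set of at most $v$ sites raises $n^{-1}\sum_jV_j(F)$ by more than $\eta$, add it to $F$. This average is at most one, so the procedure stops with $\#F\le v/\eta$. Write $\Delta_j(S)=V_j(F\cup S)-V_j(F)$. The final set $F$ satisfies
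$$\frac1n\sum_j\Delta_j(S)\le\eta\qquad\text{for all }S\subset[n]\text{ with }\#S\le v.\tag{3.3}$$

From now on $Y_j$, $V_j$ and $L_j$, without an argument, refer to this $F$. Put
$$\ell_j=L_j1_{\{L_j\le\Lambda\}},\qquad\rho_{ij}=EY_iY_j=EY_iX_j,\qquad I_i=\{j\in[n]:\rho_{ij}>\theta\}.$$
The first lemma says that the sites favored by the data do not form large clusters.

(3.4) **Lemma.** *If $C_0$ is large enough, then $\sum_{j\in I_i}E\ell_i\ell_j\le\Gamma\Lambda$ for every $i$.*

**Proof.** Since $EL_iL_j=e^{u^2\rho_{ij}}$, the numbers $c_j=E\ell_i\ell_j/\Lambda$ satisfy
$$c_j\le E\ell_i\le1,\qquad c_j\le e^{u^2\rho_{ij}}/\Lambda.$$
We must show that $\sum_{I_i}c_j\le\Gamma$.

Let $R(m)=m^{-1}\sum_{l=0}^{m-1}\sup_{j\ge l}|r_j|$, so that $R(m)\to0$. An average of $m$ distinct $X_j$ has variance at most $2R(m)$. Apply the Cauchy–Schwarz inequality to such an average and $Y_i$. This shows that if $\rho_{ij}>x>0$ for $m\ge1$ sites $j$, then
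$$x^2\le2V_i\,R(m).\tag{3.5}$$

*Case (a).* By (3.5), $\#I_i$ is bounded by a constant depending on $\theta$.

*Case (c).* Now $R(m)=o((\log m)^{-2})$, so (3.5) gives $\#I_i\le n^{o(1)}$. The number of $j$ with $\rho_{ij}>\delta/8$ is at most a constant $M$. Take $C_0=M+1$. Then $\Lambda\ge n^{\delta/2}$, so each remaining $j$ has $c_j\le n^{-\delta/4}$. Hence the sum is at most $M+1$.

*Case (b).* Now (3.5) gives $m\le C(V_i/x^2)^{1/\alpha}$. Put $a=\log\Lambda$ and $y=(2/\alpha)\log\log n$. Then $\#I_i\le Ce^y$. There are three possibilities.

If $u^2V_i>8(a+y)$, then
$$E\ell_i\le\Lambda^{1/2}EL_i^{1/2}=e^{a/2-u^2V_i/8}\le e^{-y},$$
and the sum is at most $C$.

If $u^2V_i\le8(a+y)$ and $a\le2y$, then $\#I_i\le C(u^2y)^{1/\alpha}$.

If $u^2V_i\le8(a+y)$ and $a>2y$, split $I_i$ at $x=a/(2u^2)$. The sites with $\rho_{ij}\le x$ have $c_j\le e^{-a/2}\le e^{-y}$, and contribute at most $C$. The others number at most $C(u^2/a)^{1/\alpha}\le Cu^{2/\alpha}$.

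None of these constants depends on $\Lambda$ or $F$, so $C_0$ can be chosen as claimed. ∎

We now transfer (3.3) from uniform weights to the random weights $\ell_j$. Note that the maximum below is inside the expectation.

(3.6) **Lemma.**
$$E\max_{\#S\le v}\ \frac1n\sum_j\ell_j\Delta_j(S)\le2\sqrt b.$$

**Proof.** Choose nonrandom vectors $z_j\in\mathbb R^n$ with $\langle z_i,z_j\rangle=E(X_i-Y_i)(X_j-Y_j)$. Let $\Pi_S$ be the orthogonal projection onto the span of $z_s$, $s\in S$. Then $|z_j|\le1$ and $\Delta_j(S)=|\Pi_Sz_j|^2$. Set
$$\Sigma=\frac1n\sum_jz_jz_j^T,\qquad\widehat\Sigma=\frac1n\sum_j\ell_jz_jz_j^T,\qquad A=\Sigma+\frac\eta vI.$$
With $\|\cdot\|$ the Hilbert–Schmidt norm,
$$\frac1n\sum_j\ell_j\Delta_j(S)=\operatorname{tr}(\Pi_S\widehat\Sigma)\le\|A^{1/4}\Pi_SA^{1/4}\|\cdot\|A^{-1/4}\widehat\Sigma A^{-1/4}\|.\tag{3.7}$$
The first factor does not involve the data, and the second does not involve $S$.

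For the first factor, use (3.3) and $\operatorname{rank}\Pi_S\le v$:
$$\|A^{1/4}\Pi_SA^{1/4}\|^2=\|\Pi_SA^{1/2}\Pi_S\|^2\le\|A^{1/2}\Pi_S\|^2=\operatorname{tr}(\Pi_SA)\le2\eta.$$

For the second,
$$E\|A^{-1/4}\widehat\Sigma A^{-1/4}\|^2=\frac1{n^2}\sum_{i,j}E(\ell_i\ell_j)\,\langle z_i,A^{-1/2}z_j\rangle^2.$$
Every term is nonnegative. If $j\notin I_i$, then $E\ell_i\ell_j\le e^{u^2\theta}$. These terms therefore contribute at most
$$e^{u^2\theta}\operatorname{tr}(\Sigma A^{-1/2}\Sigma A^{-1/2})=e^{u^2\theta}\operatorname{tr}(\Sigma^2A^{-1})\le e^{u^2\theta}\operatorname{tr}\Sigma\le e^{u^2\theta}=b/\eta.$$
If $j\in I_i$, use $\langle z_i,A^{-1/2}z_j\rangle^2\le v/\eta$. By (3.4), these terms contribute at most $\Gamma\Lambda v/(n\eta)=b/\eta$.

Hence the expected maximum of (3.7) is at most $(2\eta\cdot2b/\eta)^{1/2}=2\sqrt b$. ∎

We return to (3.2). Suppose that $X$ has been revealed on $F$, and run the given search, which ignores this information. Let $S_m$ be its first $m$ sites, $0\le m\le v$. Let $\mathcal F_m$ be generated by the values on $F$ and the first $m$ observations. The idea is to stop just before the search learns much about $X_j$. Put
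$$\tau_j=\max\{m\le v:\Delta_j(S_m)\le u^{-2}\},\qquad B_j=\{\tau_j<v\}=\{\Delta_j(S_v)>u^{-2}\}.$$
The sequence $\Delta_j(S_m)$ is nondecreasing, and $S_{m+1}$ is $\mathcal F_m$-measurable. So $\tau_j$ is a stopping time, and $B_j\in\mathcal F_{\tau_j}$.

Let $W_j=L_j(F\cup S_{\tau_j})/L_j$. Then
$$W_j^2=\exp\big(2u[Y_j(F\cup S_{\tau_j})-Y_j]-2u^2\Delta_j(S_{\tau_j})\big)\cdot\exp\big(u^2\Delta_j(S_{\tau_j})\big).$$
By (2.5) with $\lambda=2u$ and optional stopping, the first factor has conditional mean one given $\mathcal F_0$. The second is at most $e$. Hence $E\ell_jW_j^2\le e$.

Also $1_{B_j}\le u^2\Delta_j(S_v)$. So the Cauchy–Schwarz inequality and (3.6) give
$$\frac1n\sum_jQ_j(B_j,\,L_j\le\Lambda)=\frac1n\sum_jE\ell_jW_j1_{B_j}\le\big(e\cdot2u^2\sqrt b\big)^{1/2}\le\frac{3\epsilon}K.\tag{3.8}$$

If $1-V_j>u^{-2}$, then $j\in S_v$ implies $B_j$, and (3.8) accounts for the site $j$.

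Suppose instead that $1-V_j\le u^{-2}$. The ratio $e^{uX_j-u^2/2}/L_j$ has $Q_j$-mean $e^{u^2(1-V_j)}\le e$. It is at least $e^{u^2/2}/\Lambda$ when $X_j>u$ and $L_j\le\Lambda$. By Markov's inequality,
$$Q_j(X_j>u,\,L_j\le\Lambda)\le eK\Lambda/n\le eKb\le\epsilon/K.\tag{3.9}$$

Apply (2.4) to the events $\{j\in S_v,\ L_j\le\Lambda\}$. By (3.8) and (3.9),
$$P(j^*\in S_v,\ L_{j^*}\le\Lambda)\le\epsilon+3\epsilon+\epsilon.$$
Since $P(j^*\in S_v)\ge p$, this proves (3.2), and with it the theorem. ∎

## 4. Examples

(4.1) **Theorem.** *In each of the following cases there are a covariance $r_j\to0$ and a sequence of integers $n\to\infty$ along which, for all fixed $0<p,p'<1$, eventually*
$$v_2(n,p')\ge\omega_n\,v_3(n,p).$$

*(a) The sequence $\omega_n\ge1$ is prescribed, with $\omega_n=n^{o(1)}$. The covariance can be taken convex and decreasing on $j\ge0$.*

*(b) $\omega_n=(\log n)^{1/\alpha-7}$, with $0<\alpha<1$. The covariance can be taken to satisfy $0\le r_j\le Cj^{-\alpha}$.*

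(4.2) **Theorem.** *Assume that $j^\alpha r_j\to a>0$ for some $\alpha>\frac12$, and that the spectral density is bounded away from zero. Then for fixed $k\ge2$ and $0<p<1$,*
$$v_k(n,p)\asymp n\left(\frac{\log_{(k)}n}{\log n}\right)^{1/(2\alpha)}.$$

The hypotheses of (4.2) hold for $r_j=(1+|j|)^{-\alpha}$, $\alpha>\frac12$, by strict convexity. For such sequences, no fixed number of stages is optimal up to a constant factor.

(4.3) **Proposition.** *For each $0<\gamma<1$ there is a covariance with $|r_j|\le j^{-\gamma/2+o(1)}$ such that $v(n,p)=n^{\gamma+o(1)}$ for all $0<p<1$.*

We need two lemmas. Both may be applied along a subsequence of $n$.

(4.4) **Lemma.** *Assume (2.3). Let $S$ be the set observed up to some stage of a search. Let $T$ be a set of at most $m$ sites, determined by those observations. If $0\le t\le\frac12$ and $mn^{(1+s)t-1}\to0$ for some fixed $s>0$, then*
$$P\big(j^*\in T,\ V_{j^*}(S)\le t\big)\to0.$$

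**Proof.** Use Level II, and let $\mathcal F$ be as in (2.5). On $\{V_j(S)\le\frac12\}$, the conditional density of $X_j$ under $Q_j$ is at most $\pi^{-1/2}$. On that event, therefore,
$$P(X_j>u\mid\mathcal F)\le\frac{L_j(S)}{\sqrt\pi}\int_u^\infty e^{u^2/2-ux}\,dx\le3\psi(u)L_j(S).$$
By (2.5) with $\lambda=(1+s)u$,
$$E\big(L_j(S)^{1+s};\ V_j(S)\le t\big)\le n^{s(1+s)t}.$$
The first inequality of (2.4) and Hölder's inequality now bound the probability in question by
$$P(X^*\le u)+3\kappa\,n^{st}(m/n)^{s/(1+s)}=e^{-\kappa}+o(1).$$
Let $\kappa\to\infty$. ∎

(4.5) **Lemma.** *Assume (2.3), and fix $0<\delta<1$. Suppose that, for all but $o(n)$ sites $j$, a search observes $j$ whenever a bounded number of tests $A\ge x$ are passed. Here each $A$ is a fixed linear combination of the $X_s$, depending on $j$, and uniformly*
$$(1-\delta)\sqrt{2\log n}\;EAX_j\ge x,\qquad x/\sqrt{\operatorname{Var}A}\to\infty.$$
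*Then the success probability tends to one.*

**Proof.** Use Level II. The variable $A-(EAX_j)X_j$ is independent of $X_j$ and has variance at most $\operatorname{Var}A$. Moreover $u\,EAX_j\ge(1+\delta/2)x$. Hence $P(A<x\mid X_j>u)\to0$ uniformly. By (2.4), the failure probability is at most $e^{-\kappa}+o(1)$. Let $\kappa\to\infty$. ∎

**Proof of (4.1).** In (b) we may assume that $\alpha\le1/7$, since otherwise independent variables will do.

*The covariance.* Let $T_m(j)=(1-|j|/m)_+$, the covariance of a normalized moving sum. Given $n$, put $g=\lceil\log n\rceil$, and choose a power of two $h\asymp\log g$. Choose a power of two $D$ and a set $\mathcal Q$ of integers as follows.

- In case (a), $D\asymp\omega_n^2g^{14}$ and $\mathcal Q=\{1\}$.
- In case (b), $D\asymp g^{1/\alpha-1/2}$, and $\mathcal Q$ consists of $g$ primes in $[g^3/2,g^3]$.

In both cases $g^6h\le D=n^{o(1)}$. Put $J=\#\mathcal Q$ and $w=\log D/\log n$. Then $w\to0$ and $1/g=o(w)$.

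For $q\in\mathcal Q$, let $c_q(j)=\sum_{m\in\mathbb Z}T_D(j-mqD)$. This is the periodization of a covariance, and so is itself a covariance. It is linear between consecutive multiples of $D$, and $c_q(mD)=1_{\{q\mid m\}}$. Define
$$r^{(n)}(j)=wT_D(j)+\frac wJ\sum_{q\in\mathcal Q}c_q(j)T_{D^2}(j).$$

In case (a), $c_1\equiv1$, so $r^{(n)}$ is convex and nonincreasing on $j\ge0$.

In case (b), an integer $1\le m\le D$ has at most $\log_2D$ prime divisors. Considering $j<D$ and $D\le j\le D^2$ separately, we get
$$\sup_{j\ge1}j^\alpha r^{(n)}(j)\le2wD^\alpha+\frac{w\log_2D}{g}D^{2\alpha}\to0.\tag{4.6}$$

Now choose $n_1<n_2<\cdots$ so sparse that
$$\sum_\nu r^{(n_\nu)}(0)\le\tfrac12,\qquad\sum_{\mu>\nu}r^{(n_\mu)}(0)\le\frac1{n_\nu},\qquad D(n_\mu)^2\le g(n_\nu)\ \text{ for }\mu<\nu.$$
In case (b), also make the suprema in (4.6) summable. Set $r_0=1$, and $r_j=\sum_\nu r^{(n_\nu)}(j)$ for $j\ne0$. This is a covariance with the stated shape or decay.

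Fix $n=n_\nu$. We may write $X$ as a sum of independent stationary sequences,
$$X=\sqrt w\,U+\sqrt{w/J}\sum_{q\in\mathcal Q}H^q+X'+X''.$$
Here $U$ has covariance $T_D$, and $H^q$ has covariance $c_qT_{D^2}$. The sequence $X'$ contains the white noise and the earlier terms, and its covariance vanishes at lags $\ge g$. The sequence $X''$ contains the later terms, and has variance at most $1/n$. All these covariances are nonnegative.

We have $r_j\le\frac12$ for $j\ge1$, and $\sum_{j=1}^nr_j\le D^2+1$. So at Level II the right side of (2.2) is at most $n^{-1/3+o(1)}$. Thus (2.3) holds along $n_\nu$.

*Two stages.* Fix a small $\delta>0$. Consider a two-stage search of length $v\le nD^{-1-\delta}$. Only $o(n)$ sites lie within distance $D$ of $S_1$. By (4.4) with $S=\emptyset$ and $t=0$, the probability that $j^*$ is one of them tends to zero.

At any other site $j$, the variable $\sqrt wU_j+X'_j$ is independent of the first-stage observations. Hence $V_j(S_1)\le w+1/n$. Since $n^w=D$, Lemma (4.4) applies with $T=S_2$ and $s=\delta/2$. So the success probability tends to zero, and
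$$v_2(n,p')\ge nD^{-1-o(1)}.\tag{4.7}$$

*Three stages.* Divide $[n]$ into *blocks* of length $D^2/h$, discarding the incomplete last block. Divide each block into *cells* of length $D/h$.

Consider a cell with left endpoint $x$. For $q\in\mathcal Q$, let $G_q$ be the first $g^3$ sites of its block that are congruent to $x$ modulo $qD$. These exist because $g^6D\le D^2/h$. Put
$$A=\sum_{q\in\mathcal Q}\frac1{g^3}\sum_{s\in G_q}X_s,\qquad A'=\frac1g\sum_{m=0}^{g-1}X_{x+mg}.$$
For all the cells of one block, the sets $G_q$ lie in a single progression of step $D/h$ with $g^6h$ terms.

Let $j$ lie in the cell, and let $s\in G_q$. Then $c_q(j-s)$ and $T_{D^2}(j-s)$ are both at least $1-1/h$. The sites used in $A'$ lie in the cell itself. All covariances being nonnegative, we obtain
$$EAX_j\ge(1-o(1))w,\qquad EA'X_j\ge(1-o(1))2w.\tag{4.8}$$
We claim that also
$$\operatorname{Var}A\le(1+o(1))w,\qquad\operatorname{Var}A'\le(1+o(1))2w.\tag{4.9}$$
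The second bound holds because $\operatorname{Var}A'\le2w+1/g+1/n$. For the first, split $A$ into three parts.

1. The averages of $H^q$ over its own set $G_q$ are independent for different $q$. Together they contribute variance at most $w$.
2. For $q'\ne q$, the average of $H^{q'}$ over $G_q$ has variance at most $1/q'+g^{-3}\le3g^{-3}$, since $c_{q'}(mqD)=1_{\{q'\mid m\}}$. By the triangle inequality in $q$ and independence in $q'$, these terms contribute variance at most $3wJ^2g^{-3}=o(w)$.
3. The sites of $G_q$ are at least $D$ apart. So the terms from $\sqrt wU+X'+X''$ contribute variance at most $J^2(g^{-3}+1/n)=o(w)$.

The triangle inequality now gives (4.9).

The search is as follows.

1. Observe the progression in each block, and compute $A$ for every cell.
2. In each cell with $A\ge(1-\delta)w\sqrt{2\log n}$, observe the sites needed for $A'$.
3. If also $A'\ge(1-\delta)2w\sqrt{2\log n}$, observe the whole cell.

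By (4.5), (4.8) and (4.9), it succeeds with probability tending to one. By (4.9), the two tests are passed with probabilities at most $D^{-1+3\delta}$ and $D^{-2+6\delta}$. The expected length is therefore at most
$$\frac{nh}{D^2}\,g^6h+\frac{nh}D\,gD^{-1+3\delta}+nD^{-2+6\delta}.$$
Abandon the search if it would exceed $D^\delta$ times this bound. This costs $o(1)$ in success probability. Since $\delta$ is arbitrary,
$$v_3(n,p)\le g^6nD^{-2+o(1)}.$$
Together with (4.7), this gives $v_2(n,p')/v_3(n,p)\ge g^{-6}D^{1-o(1)}$, which exceeds $\omega_n$ in both cases. ∎

**Proof of (4.2).** Here (2.3) holds. Put $\gamma=1/(2\alpha)<1$, and $y_i=\log_{(k+1-i)}n$ for $1\le i\le k$. Thus $y_{i+1}=e^{y_i}$ and $y_k=\log n$.

*Upper bound.* Choose $j_0$ so that $r_j\ge\frac a2j^{-\alpha}$ for $j\ge j_0$. For $i<k$, choose powers of two $d_i\asymp(\log n/y_i)^\gamma$ such that
$$r_j\sqrt{\log n}\ge2\sqrt{y_i}\qquad\text{for }j_0\le j\le d_i.$$
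Put $d_k=1$. Form nested partitions of $[n]$, the $i$th into intervals of length $d_i$.

At stage 1, observe the left endpoint of each interval of the first partition. An interval examined at stage $i<k$ survives if its observation is at least $2\sqrt{y_i}$. At stage $i+1$, examine in the same way the subintervals of the survivors.

All but $o(n)$ sites are at distance at least $j_0$ from the endpoints of the first $k-1$ partitions. So by (4.5), the success probability tends to one.

The first stage has length $O(n(y_1/\log n)^\gamma)$. Since $\psi(2\sqrt{y_i})\le y_{i+1}^{-2}$, stage $i+1$ has expected length at most
$$Cn(y_{i+1}/\log n)^\gamma y_{i+1}^{-2}=o\big(n(\log n)^{-\gamma}\big).$$
Markov's inequality gives the upper bound.

*Lower bound.* The spectral hypothesis bounds every covariance matrix of $X$ below by a fixed multiple of the identity. Hence $V_j(S)\le C\sum_{s\in S}r_{j-s}^2$.

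Let $0<t\le1$ and $d=\lceil t^{-\gamma}\rceil$. At most $(2d+1)\#S$ sites lie within distance $d$ of $S$. The sum of $V_j(S)$ over the other sites is at most $Cd^{1-2\alpha}\#S$. Consequently, for every $S$,
$$\#\{j:V_j(S)>t\}\le Ct^{-\gamma}\#S.\tag{4.10}$$

Suppose that along some subsequence a $k$-stage search has length $o(n(y_1/\log n)^\gamma)$. Put $S_0=\emptyset$, $t_0=0$ and $T_k=S_k$. For $1\le i<k$, put
$$t_i=\frac{\gamma y_i}{4\log n},\qquad T_i=\{j\in[n]:V_j(S_i)>t_i\}.$$
Each $T_i$ is determined by the observations on $S_{i-1}$. By (4.10), $\#T_i\le m_i$, where $m_i=o(n(y_1/y_i)^\gamma)$, for $1\le i\le k$.

If the search succeeds, there is a first $i$ with $j^*\in T_i$. For this $i$ we have $V_{j^*}(S_{i-1})\le t_{i-1}$. Now $n^{2t_0}=1$, and $n^{2t_{i-1}}=y_i^{\gamma/2}$ for $i\ge2$. Hence $m_in^{2t_{i-1}-1}\to0$ for each $i$. By (4.4) with $s=1$, the success probability tends to zero. ∎

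**Proof of (4.3).** Take the natural probability measure on a self-similar Cantor set of dimension $\gamma/2$. By Kahane's theorem ([K], Chapter 17), its image under Brownian motion almost surely has Fourier transform $O(|x|^{-\gamma/2}\sqrt{\log|x|})$. By the Brownian modulus of continuity, the support of the image is covered by $n^{\gamma+o(1)}$ intervals of length $1/n$. Let $\mu$ be the symmetrization of such an image, and put $r_j=\int e^{ijx}\,d\mu(x)$.

The functions $e_j(x)=e^{ijx}$, $j\in[n]$, have the same Gram matrix in $L^2(\mu)$ as the $X_j$. Expand each of them to $\lceil\log n\rceil$ Taylor terms on each covering interval. This places them within $n^{-3}$ of vectors $e_j'$ whose span has dimension at most $n^{\gamma+o(1)}$.

Choose among the $e_j'$ a basis of maximal volume, indexed by $F$. By Cramer's rule, every $e'_j$ has coefficients of modulus at most one in this basis. Hence $V_j(F)\ge1-1/n$ for all $j\in[n]$, and $\mathcal N_n(p)\le n^{\gamma+o(1)}$.

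Conversely, for any $F$, the Hilbert–Schmidt inequality for a projection of rank at most $\#F$ gives
$$\sum_{j\in[n]}V_j(F)\le(\#F)^{1/2}\Big(\sum_{i,j\in[n]}r_{i-j}^2\Big)^{1/2}\le(\#F)^{1/2}n^{1-\gamma/2+o(1)}.$$
So $N_n(t,p)\ge n^{\gamma-o(1)}$ when $t\ge1-\gamma$. For smaller $t$ we have $n^{1-t}\ge n^\gamma$. Thus $\mathcal N_n(p)=n^{\gamma+o(1)}$ for every $p$, and (1.3) completes the proof. ∎
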